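\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Ski Rental with Any Number of Soft Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a skier who receives, for each of $k$ arbitrary thresholds, an estimate with error bars of the probability that the season ends by that threshold. The skier may also be required to keep a prescribed competitive ratio when the estimates are wrong. We find the exact optimal expected competitive ratio for all such data: it is the maximum of a concave function of two variables that is evaluated in $O(k)$ steps. We also find optimal strategies. For one threshold at the purchase price, the result corrects a theorem of Kodialam. Finally, we show that a predictor with mean squared error $\eta$, calibrated or not, yields a ratio of at most $1+\sqrt{2\eta}$, and we determine the exact optimum for every $\eta>0$.
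\end{abstract}

\section{Introduction}

An online algorithm must commit to decisions before it has seen its whole input. Competitive analysis protects it against every input but ignores whatever can be forecast. A learned model can forecast a good deal, although it usually supplies only a few probabilities, each known to limited accuracy.

The \emph{Ski Rental Problem} is a natural place to ask what such a forecast is worth. Skis can be rented at unit rate or bought for $B$, and the length of the season is unknown. A classifier might report a $35\%$ chance that the season ends by time $B/2$ and a $40\%$ chance that it ends by time $B$. We determine the best possible use of any report of this kind.

\subsection{Prior Work \& Our Contribution}

Without predictions, the optimal randomized ratio is $\rho=e/(e-1)$ [2]. For a point prediction, the trade-off between consistency and robustness was introduced in [3], proved optimal in [4], and refined to individual predictions in [9].

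Our starting point is the work of Kodialam [1], in which the skier is given the probability $\alpha$ that the season lasts at most $B$. Its main result is a strategy with expected ratio
\begin{equation}\label{eq:K}
K(\alpha)=1+(1-\alpha)z(\alpha),\qquad\text{where } z(\alpha)\ge0 \text{ solves } e^z-z=\frac1{1-\alpha},
\end{equation}
together with the claim that this ratio is optimal. Shen, Vitercik and Wikum [5] found the optimal deterministic strategy for the same prediction. For a predictor with mean squared error $\eta$, maximum calibration error $\varepsilon$, and mean predicted probability $\bar f$ of a long season, they prove the bound
\begin{equation}\label{eq:SVW}
1+2\varepsilon+\min\{\bar f+\varepsilon,\ 2\sqrt{\eta+3\varepsilon}\}.
\end{equation}

Richer predictions have also been studied. Sun et al.\ [6] treat one interval that contains the season length with a given probability, and Yoshinaga and Kawase [7] treat nested intervals. Both obtain the optimal randomized strategy in discrete time from a linear program whose size grows with $B$. Kim and Fan [8] give a water-filling procedure for a completely specified distribution under a robustness constraint. Additive losses from an inaccurate distribution are bounded in [10, 11], and other kinds of partial information appear in [12, 13].

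Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:value} gives the exact optimal ratio for any number of thresholds, at any positions, with any error bars and any robustness level $\gamma>\rho$. Special cases include the model of [1] and, in continuous time, a predicted interval as in [6] and a finitely supported distribution as in [8]. However many thresholds there are, only two variables have to be optimized.
\item Theorems~\ref{thm:shape} and~\ref{thm:two} give optimal strategies. Without a robustness requirement, an explicit strategy with at most two atoms and a piecewise exponential density is optimal.
\item Corollary~\ref{cor:one} solves the model of [1] in closed form, with error bars and robustness. It shows that $K(\alpha)$ is \emph{not} optimal for $\frac{e-2}{e-1}<\alpha<1$, and that $K(\alpha)-1$ can be too large by an unbounded factor.
\item Theorem~\ref{thm:brier} gives the exact optimal ratio in terms of $\eta$. It replaces the term $2\varepsilon+2\sqrt{\eta+3\varepsilon}$ of \eqref{eq:SVW} by at most $\sqrt{2\eta}$, with no calibration assumption.
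\end{itemize}

Several ingredients are borrowed. The zero-sum game against a constrained adversary comes from [14, 13, 1]. Exponential densities that equalize the ratio come from [2], and their truncations from [3]. Strategies that combine jumps with geometric growth appear in [8, 9], and [7] observes that purchases after time $B$ can be confined to the ends of the predicted intervals. The new ingredient is a comparison principle. Before time $B$, the adversary has one way of spending its probability that is the most economical at all times simultaneously, and this way can be computed backwards from $B$.

\subsection{The Ski Rental Problem}

We work in continuous time and choose units so that $B=1$. The skier picks a purchase time $x\in[0,\infty]$, and the season has length $y\in(0,\infty]$. The skier pays $1+x$ if $x<y$ and pays $y$ otherwise. The offline optimum is $\min(y,1)$. The ratio of these costs exceeds $1$ by
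\[
g(x,y)=\begin{cases}\dfrac{1+x}{\min(y,1)}-1 & x<y,\\[6pt] \max(y-1,0)& x\ge y.\end{cases}
\]
The function $g$ is nonnegative, lower semicontinuous in $x$, and nondecreasing in $y$ on $[1,\infty]$.

A strategy is a probability measure $p$ on $[0,\infty]$, and $\delta_x$ is the strategy that buys at time $x$. We write $h_p(y)=\int g(x,y)\,dp(x)$. With $P(y)=p([0,y))$,
\begin{equation}\label{eq:h}
y\,h_p(y)=P(y)-\int_0^yP(t)\,dt\qquad(0<y\le1).
\end{equation}
The function $h_p$ is left-continuous and jumps upward just after each atom of $p$ in $(0,\infty)$. On $[1,\infty]$ it is nondecreasing, with limit $h_p(\infty)=\int x\,dp$.

For $0<z\le1$, let $E_z$ be the strategy with density $e^x/(e^z-1)$ on $[0,z)$. Direct integration gives
\begin{equation}\label{eq:Ez}
1+h_{E_z}(y)\le\frac{e^z}{e^z-1}\quad\text{for all }y,\qquad 1+h_{E_z}(y)=\frac{ze^z}{e^z-1}\quad\text{for }y\ge1.
\end{equation}
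The classical strategy $E_1$ has ratio exactly $\rho$ for every $y$.

\subsection{The Competitive Ratio}

For a finite measure $w$ on $(0,\infty]$, let $M_w(t)=w((t,\infty])$ be its tail and $|w|$ its total mass. A \emph{band} consists of
\begin{itemize}
\item a grid $0=t_0<t_1<\dots<t_k<t_{k+1}=\infty$, and
\item nonincreasing sequences $(\ell_i)_{i=0}^k$ and $(u_i)_{i=0}^k$ with $0\le \ell_i\le u_i\le1$, $u_0=1$ and $\ell_k=0$.
\end{itemize}
It restricts the adversary to the set $\cQ$ of probability measures $q$ with
\[
\ell_i\le M_q(t)\le u_i\qquad\text{for } t\in[t_i,t_{i+1}),\quad 0\le i\le k.
\]
After subdividing an interval if necessary, we may assume that $t_n=1$ for some $n$. The worst-case expected competitive ratio of $p$ is
\[
J(p)=1+\sup_{q\in\cQ}\int h_p\,dq .
\]

Fix $\gamma\in(\rho,\infty]$ and put $\kappa=\gamma-1$. A strategy is \emph{$\gamma$-robust} if $h_p(y)\le\kappa$ for all $y$. We want to find
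\[
V_\gamma=\inf\{J(p): p\text{ is $\gamma$-robust}\}.
\]
The choice $\gamma=\infty$ imposes no requirement, and we use the convention $\infty\cdot0=0$.

Bands capture soft predictions exactly. Suppose the skier is given consistent bounds $\alpha_i^-\le\Pr[y\le \tau_i]\le\alpha_i^+$ at thresholds $0<\tau_1<\dots<\tau_r$. After tightening, both sequences of bounds are nondecreasing. Every distribution that obeys them lies in the band
\[
1-\alpha_{i+1}^+\le M_q(t)\le1-\alpha_i^-\qquad(\tau_i\le t<\tau_{i+1}),
\]
where $\tau_0=\alpha_0^-=0$, $\tau_{r+1}=\infty$ and $\alpha^+_{r+1}=1$. Conversely, any $q$ in this band obeys the bounds once a suitable part of its atom at each $\tau_i$ is moved slightly to the right. Since $h_p(\tau_i+)\ge h_p(\tau_i)$, both sets of distributions give the same $J(p)$. A predicted interval, a finitely supported distribution, and a Kolmogorov ball around such a distribution are also bands.

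\subsection{Rewriting the Adversary's Problem}

For a finite measure $w$ with tail $M$, let $\Phi_w(x)=\int g(x,y)\,dw(y)$. The adversary wants $\Phi_w$ to stay above some level $v$. Before time $1$, this is a differential inequality.

\begin{lemma}\label{lem:id}
For $1\le x<\infty$,
\begin{equation}\label{eq:late}
\Phi_w(x)=M(x)+\int_1^xM(t)\,dt .
\end{equation}
For $0<x\le1$, put $D(x)=v+x\int_x^1M(t)t^{-2}dt$. Then $D(0+)=v+M(0)$, and $D$ is the unique locally Lipschitz solution of
\begin{equation}\label{eq:ode}
-xD'=M+v-D\quad\text{a.e.},\qquad D(1)=v.
\end{equation}
Moreover,
\begin{equation}\label{eq:early}
x\,(\Phi_w(x)-v)=M(x)+v-(1+x)D(x),
\end{equation}
so that $D'+D=v-\Phi_w$ almost everywhere. At $x=0$ and at $x=\infty$, the function $\Phi_w$ equals its limit.
\end{lemma}

\begin{proof}
For $x\ge1$ we have $g(x,y)=\one_{y>x}+\int_1^x\one_{y>t}\,dt$, which gives \eqref{eq:late}. For $0<x\le1$ and $y>x$ we have $1/\min(y,1)=1/x-\int_x^1\one_{y>t}\,t^{-2}dt$. Therefore
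\[
\Phi_w(x)=(1+x)\int_{y>x}\frac{dw(y)}{\min(y,1)}-M(x)=\frac{M(x)}x-(1+x)\int_x^1\frac{M(t)}{t^2}\,dt,
\]
which is \eqref{eq:early}. The differential equation in \eqref{eq:ode} says that $((D-v)/x)'=-M/x^2$. The limits follow from monotone convergence and the right-continuity of $M$.
\end{proof}

\section{Finding the Optimal Strategy with Many Predictions}

The Lagrange multiplier of the robustness requirement is a measure $\nu$. We can think of it as extra mass that the adversary buys at price $\kappa$ per unit and places anywhere. Fix a level $v\ge0$ and a probability $m\in[\ell_n,u_n]$ that the season outlasts time $1$. We will compute how much mass the adversary must buy to achieve $\Phi_{q+\nu}\ge v$.

For $n\le i\le k$, define the concave nondecreasing function
\[
T_i(m)=\min(m,u_i)+\sum_{j=n}^{i-1}(t_{j+1}-t_j)\min(m,u_j).
\]
By \eqref{eq:late}, every $q\in\cQ$ satisfies
\begin{equation}\label{eq:T}
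\Phi_q(t_i)\le T_i(M_q(1))\qquad(n\le i\le k).
\end{equation}
Start from
\[
d_n=v,\qquad \mu_n=\max\Big\{0,\ \max_{n\le i\le k}\frac{v-T_i(m)}{t_i}\Big\},
\]
and for $i=n-1,\dots,0$ set
\begin{equation}\label{eq:rec}
\begin{aligned}
L_i&=v+\max(\ell_i,m)+\mu_{i+1},&
\Lambda_i(x)&=\Big(1-\frac{x}{t_{i+1}}\Big)L_i+\frac{x}{t_{i+1}}\,d_{i+1},\\
d_i&=\max_{t_i\le\sigma\le t_{i+1}}e^{\sigma-t_i}\Lambda_i(\sigma),\qquad&
\mu_i&=\max\{\mu_{i+1},\ (1+t_i)d_i-v-u_i\}.
\end{aligned}
\end{equation}
The maximum defining $d_i$ is attained at an explicit \emph{cutoff} $\sigma_i$. If $L_i\le d_{i+1}$, then $\sigma_i=t_{i+1}$. Otherwise $\Lambda_i+\Lambda_i'$ is strictly decreasing, and $\sigma_i$ is the point of $[t_i,t_{i+1}]$ nearest to its zero,
\[
\frac{t_{i+1}L_i}{L_i-d_{i+1}}-1 .
\]
So $\mu_0=\mu_0(v,m)$ is computed with $O(k)$ arithmetic operations and exponentials. Each step takes maxima and nonnegative combinations of convex functions and adds affine terms. Hence $\mu_0$ is convex and continuous.

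\begin{theorem}\label{thm:value}
For every band and every $\gamma\in(\rho,\infty]$, an optimal $\gamma$-robust strategy exists, and
\[
V_\gamma=1+\max_{v\ge0,\ \ell_n\le m\le u_n}\big\{v-(\gamma-1)\,\mu_0(v,m)\big\}.
\]
\end{theorem}

We prove the upper bound here and the lower bound in Section~\ref{sec:adv}. The upper bound rests on the following comparison principle.

\begin{lemma}\label{lem:compare}
Let $q\in\cQ$, let $\nu$ be a finite measure, and suppose $\Phi_{q+\nu}\ge v\ge0$ everywhere. Then $|\nu|\ge\mu_0(v,M_q(1))$.
\end{lemma}

\begin{proof}
Put $m=M_q(1)$. Take $M$ and $D$ from Lemma~\ref{lem:id} for $w=q+\nu$, with $D$ extended continuously to $0$. We show by downward induction on $i\le n$ that
\[
D(t_i)\ge d_i\qquad\text{and}\qquad M_\nu(t_i)\ge\mu_i .
\]
We have $D(1)=d_n$. By \eqref{eq:late} and \eqref{eq:T}, $v\le T_i(m)+t_iM_\nu(1)$ for all $i\ge n$. Hence $M_\nu(1)\ge\mu_n$.

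Assume the claim for $i+1$. On $[t_i,t_{i+1})$ we have $M_q\ge\max(\ell_i,m)$ and $M_\nu\ge\mu_{i+1}$, so $M+v\ge L_i$. By \eqref{eq:ode},
\[
\Big(\frac{D-L_i}{x}\Big)'=\frac{L_i-M-v}{x^2}\le0\quad\text{a.e.}
\]
Together with $D(t_{i+1})\ge d_{i+1}$, this gives $D\ge\Lambda_i$ on $[t_i,t_{i+1}]$. Since $D'+D=v-\Phi_w\le0$, the function $e^xD(x)$ is nonincreasing. Therefore
\[
D(t_i)\ge e^{\sigma_i-t_i}D(\sigma_i)\ge d_i .
\]
Finally, \eqref{eq:early} (or $D(0)=v+M(0)$ if $i=0$) gives
\[
(1+t_i)d_i-v\le M(t_i)\le u_i+M_\nu(t_i).
\]
Also $M_\nu(t_i)\ge\mu_{i+1}$, and so $M_\nu(t_i)\ge\mu_i$. The case $i=0$ is the lemma.
\end{proof}

We use the minimax theorem of Fan [15] in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Let $F:X\times Y\to\mathbb R$ be convex and lower semicontinuous in its first variable and concave in its second. Then $\min_X\sup_YF=\sup_Y\min_XF$.

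\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:value}]
Let $X$ be the set of all strategies, with the weak topology. Let $Y$ be the set of pairs $(q,\nu)$ of finite measures with compact support in $(0,\infty)$ and with $q\in\cQ$. If $\gamma=\infty$, we also require $\nu=0$. Put
\[
F(p;q,\nu)=\int h_p\,d(q+\nu)-\kappa|\nu|=\int\Phi_{q+\nu}\,dp-\kappa|\nu| .
\]
The function $\Phi_{q+\nu}$ is bounded, and it is lower semicontinuous by Fatou's lemma. So the minimax theorem applies.

Compact support costs the adversary nothing. Given $q\in\cQ$ and a small $\epsilon>0$, move the mass of $(0,\epsilon)$ to $t_1$ and the mass of $(1/\epsilon,\infty]$ to $1/\epsilon$. The result is in $\cQ$, because $u_0=1$ and $\ell_k=0$. By monotone convergence, none of $\int h_p\,dq$ is lost as $\epsilon\to0$.

It follows that $\sup_YF=J(p)-1$ if $p$ is $\gamma$-robust. If it is not, then $h_p(y)>\kappa$ for some finite $y$, and taking $\nu$ to be a large mass at $y$ shows $\sup_YF=\infty$. Thus $\min_X\sup_YF=V_\gamma-1$, and an optimal strategy exists.

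For fixed $(q,\nu)$, let $v=\min_x\Phi_{q+\nu}(x)$. By Lemma~\ref{lem:compare},
\[
\min_XF=v-\kappa|\nu|\le v-\kappa\,\mu_0(v,M_q(1)).\qedhere
\]
\end{proof}

\subsection{The Adversary's Strategy}\label{sec:adv}

We now build an adversary that meets the bound of Lemma~\ref{lem:compare}. Fix $v>0$ and $m\in[\ell_n,u_n]$, and write $\bar\ell_i=\max(\ell_i,m)$ for $i<n$. Note that $\bar\ell_i\le u_i$. Define positive continuous $D$ on $[0,1]$, and then $R$, by
\[
D(x)=\begin{cases}e^{\sigma_i-x}\Lambda_i(\sigma_i)& t_i\le x\le\sigma_i,\\ \Lambda_i(x)&\sigma_i\le x\le t_{i+1},\end{cases}
\qquad R(x)=(1+x)D(x)-v .
\]
Thus $D(t_i)=d_i$. For $i<n$, let $M=R$ on $[t_i,\sigma_i)$ and $M=L_i-v$ on $[\sigma_i,t_{i+1})$. For $i\ge n$, let $M=\min(m,u_i)+\mu_n$ on $[t_i,t_{i+1})$.

\begin{lemma}\label{lem:build}
The function $M$ is the tail of a sum of measures $q_1+\nu^*$ with $|q_1|\le1$ and $|\nu^*|=\mu_0$, such that $q^*=q_1+(1-|q_1|)\delta_{t_1}$ lies in $\cQ$. The measure $w^*=q^*+\nu^*$ satisfies $\Phi_{w^*}\ge v$ everywhere. For each $i<n$, this inequality is strict on $(\sigma_i,t_{i+1})$, and $w^*$ has a positive density on $(t_i,\sigma_i)$.
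\end{lemma}

\begin{proof}
Let $i<n$. On $[\sigma_i,t_{i+1}]$ we have $R+v-L_i=x(\Lambda_i+\Lambda_i')$. By the choice of $\sigma_i$, this is negative for $x>\sigma_i$, and it is nonnegative at $\sigma_i$ if $\sigma_i>t_i$. On $(t_i,\sigma_i)$ we have $R'=-xD<0$. Hence $M$ is continuous and nonincreasing on $[t_i,t_{i+1})$, and
\begin{equation}\label{eq:M}
M=\max\{\bar\ell_i+\mu_{i+1},\,R\}\qquad\text{on }[t_i,t_{i+1}).
\end{equation}

On this interval, split $M=M_1+M_2$ with
\[
M_1=\min(M-\mu_{i+1},\,u_i),\qquad M_2=\max(\mu_{i+1},\,M-u_i).
\]
On the intervals with $i\ge n$, let $M_1=\min(m,u_i)$ and $M_2=\mu_n$. Both functions are nonnegative, right-continuous, and nonincreasing within each interval, and $M_1$ obeys the band. By \eqref{eq:M}, $M_2(t_i)=\mu_i$ for $i\le n$.

We check that neither function jumps upward at a grid point $t_i$. This is clear for $i>n$. For $1\le i\le n$ we have $M_2(t_i-)\ge\mu_i=M_2(t_i)$. For $M_1$, first $M_1(1-)\ge m=M_1(1)$. Next, for $1\le i<n$,
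\[
M_1(t_i)=M(t_i)-\mu_i\le\max\{\bar\ell_{i-1},R(t_i)-\mu_i\}\qquad\text{and}\qquad M_1(t_i)\le u_{i-1},
\]
and the smaller of these two bounds is $M_1(t_i-)$.

So $M_1$ and $M_2$ are the tails of measures $q_1$ and $\nu^*$ on $(0,\infty]$, with $|\nu^*|=\mu_0$. Adding the missing mass at $t_1$ raises the tail only on $[0,t_1)$, where $u_0=1$. Hence $q^*\in\cQ$.

On both the linear and the exponential pieces, $D$ satisfies \eqref{eq:ode}. Lemma~\ref{lem:id} therefore gives
\begin{equation}\label{eq:slack}
\Phi_{q_1+\nu^*}(x)-v=\frac{M(x)-R(x)}{x}\ge0\qquad(0<x<1),
\end{equation}
with strict inequality on each $(\sigma_i,t_{i+1})$. For $i\ge n$, the function $\Phi_{q_1+\nu^*}$ is nondecreasing on $[t_i,t_{i+1})$ and starts at $T_i(m)+t_i\mu_n\ge v$. The points $0$ and $\infty$ follow by taking limits. The added mass at $t_1$ cannot lower $\Phi$. Finally, the density of $w^*$ on $(t_i,\sigma_i)$ is $xD(x)>0$.
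\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:value}]
If $v=0$, or if $\kappa\mu_0=\infty$, there is nothing to prove. Otherwise, every $\gamma$-robust $p$ satisfies
\begin{equation}\label{eq:chain}
J(p)-1\ \ge\ \int h_p\,dq^*=\int\Phi_{w^*}\,dp-\int h_p\,d\nu^*\ \ge\ v-\kappa\mu_0 .
\end{equation}
It remains to see that the maximum in the theorem is attained. Integrating $\Phi_{w^*}\ge v$ against $E_1$ gives $v\le(\rho-1)(1+\mu_0)$. Since $\kappa>\rho-1$, the set where $v-\kappa\mu_0\ge0$ is compact. It is nonempty by Lemma~\ref{lem:compare} with $v=0$ and $\nu=0$, and the objective is continuous on it.
\end{proof}

The same proof covers a prediction that is valid only with probability $1-\xi$, where $0<\xi<1$, the season being arbitrary otherwise. Drop the price $\kappa$ and require $|\nu|\le\xi/(1-\xi)$ instead. The optimal expected ratio is then
\[
1+(1-\xi)\max\Big\{v:\ \mu_0(v,m)\le\frac{\xi}{1-\xi}\ \text{ for some }m\in[\ell_n,u_n]\Big\}.
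\]
For a predicted interval, this solves the continuous-time problem of [6] with $k\le3$.

\subsection{Analysis of the Optimal Cutoffs}

The cutoffs $\sigma_i$ also tell the skier when to buy. Throughout this section we assume $V_\gamma>1$, which excludes only the case where the prediction lets the skier match the offline optimum. Fix a maximizer $(v,m)$ in Theorem~\ref{thm:value}, so that $v>0$. Let
\[
A=\bigcup_{i<n}(t_i,\sigma_i),
\]
and let $Z$ be the continuous, piecewise smooth function on $(0,1]$ with
\[
Z(1)=1,\qquad Z'=Z\ \text{ on }A,\qquad Z'=-Z/x\ \text{ a.e. off }A .
\]
We define $k+1$ \emph{basic strategies}. For $j\ge n$, let $p_j=\delta_{t_j}$. For $j<n$, let $p_j$ consist of
\[
\text{an atom }\ c_j\lim_{x\downarrow t_j}\frac{xZ(x)}{1+x}\ \text{ at }t_j\qquad\text{and the density }\ c_jZ\ \text{ on }A\cap(t_j,1),
\]
where $c_j>0$ makes the total mass $1$. The strategy $p_0$ has a nonzero atom exactly when $\sigma_0=0$.

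Write $h_j=h_{p_j}$ and $P_j(y)=p_j([0,y))$. For $j<n$, the function $h_j$ vanishes on $(0,t_j]$ and is constant on $[1,\infty]$. On $(t_j,1)$ we claim that
\begin{equation}\label{eq:block}
P_j+h_j=c_jZ,\qquad h_j'=-\frac{c_jZ}{y}\,\one_{y\notin A}\quad\text{a.e.}
\end{equation}
Indeed, \eqref{eq:h} gives $yh_j'=P_j'-P_j-h_j$. It follows that $y(P_j+h_j-c_jZ)$ has derivative zero both on and off $A$. By the choice of the atom, it tends to $0$ as $y\downarrow t_j$. This proves the first identity, and the second follows.

\begin{theorem}\label{thm:shape}
Some mixture of $p_0,\dots,p_k$ is an optimal $\gamma$-robust strategy. For $\gamma<\infty$, its weights are given by a linear program with $O(k)$ variables and constraints.
\end{theorem}

\begin{proof}
Let $p$ be optimal, and write $h=h_p$ and $P(y)=p([0,y))$. Equality holds throughout \eqref{eq:chain}. So $p$ is carried by $\{\Phi_{w^*}=v\}$, we have $h=\kappa$ almost everywhere for $\nu^*$, and $q^*$ maximizes $\int h\,dq$ over $\cQ$.

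\emph{Before time $1$.} Fix $i<n$, and let $H$ be the supremum of $h$ on $I=(t_i,t_{i+1})$. Moving all the mass that $q^*$ has in $I$ to any one point of $I$ keeps it in $\cQ$. Hence $h=H$ on $I$ almost everywhere for $q^*$. The same is true for $\nu^*$, since $H\le\kappa$. By Lemma~\ref{lem:build} and left-continuity, $h=H$ on all of $(t_i,\sigma_i)$. There \eqref{eq:h} gives $P'=P+H$.

If $\sigma_i\in I$, then $p$ has no atom at $\sigma_i$, since $h$ would jump above $H$. By Lemma~\ref{lem:build}, $p$ has no mass in $(\sigma_i,t_{i+1})$. Thus, on $[0,1)$ and away from the grid points, $p$ has density $(P+h)\one_A$. This rule is linear in $p$, and by \eqref{eq:block} each $p_j$ with $j<n$ obeys it.

On $[0,t_1)$, the measure $p$ equals $\theta_0p_0$ for some $\theta_0\ge0$. To see this, note that $p$ is an atom at $0$ there if $\sigma_0=0$, while if $\sigma_0>0$ then \eqref{eq:h} gives $P(y)=H(e^y-1)$ on $(0,\sigma_0)$. Now suppose that $p=\sum_{j<i}\theta_jp_j$ on $[0,t_i)$, where $1\le i<n$. Choose $\theta_i\ge0$ so that $\theta_ip_i$ and $p$ have the same atom at $t_i$. The signed measure $p-\sum_{j\le i}\theta_jp_j$ vanishes on $[0,t_i]$ and obeys the linear rule, whose coefficients are bounded on $I$. By Gr\"onwall's inequality it vanishes on $I$. Hence $p=\sum_{j<n}\theta_jp_j$ on $[0,1)$.

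\emph{From time $1$ on.} For $i\ge n$, the function $\Phi_{w^*}$ has slope $\min(m,u_i)+\mu_n$ on $[t_i,t_{i+1})$. If all these slopes are positive, the remaining mass of $p$ sits at $t_n,\dots,t_k$. Otherwise let $i$ be the first index with slope zero. Then $\mu_n=0$, so $m=T_n(m)\ge v>0$, and therefore $u_i=0$. Every $q\in\cQ$ is then carried by $(0,t_i]$. Move all the mass that $p$ has beyond $t_i$ to $t_i$. This leaves $h$ unchanged on $(0,t_i]$ and does not increase $\sup_{y\ge1}h(y)=\int x\,dp$. The result is an optimal mixture.

\emph{The weights.} Let $\gamma<\infty$. If $p_0$ has an atom, then $h_0$ is unbounded, so $p_0$ has weight zero and we discard it. Partition $(0,\infty]$ into $2k+1$ cells: the points $t_1,\dots,t_k$ and the intervals they leave. On each cell, all the $h_j$ are monotone in the same direction. So the supremum of $\sum_j\theta_jh_j$ over a cell is linear in $\theta\ge0$, and robustness amounts to $2k+1$ linear inequalities. Membership in $\cQ$ is given by $O(k)$ linear inequalities on the masses of the cells. Thus $J-1$ is the value of a linear program in these masses, with objective coefficients linear in $\theta$. Dualizing it gives the required program.
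\end{proof}

When $\gamma=\infty$, the weights are explicit. Let $T=\min_{i\ge n}T_i$, so that $\mu_n=0$ exactly when $v\le T(m)$. For $v\le T(u_n)$, let $m(v)$ be the least $m\in[\ell_n,u_n]$ with $T(m)\ge v$. This is continuous in $v$, because $T$ is continuous, concave and nondecreasing. As long as $\mu_n=0$, the recursion is nondecreasing in $m$. Hence $v^*=V_\infty-1$ is the largest $v\le T(u_n)$ with $\mu_0(v,m(v))=0$. These $v$ form an interval by convexity, so $v^*$ can be found by bisection.

We use the maximizer $(v^*,m^*)$ with $m^*=m(v^*)$. Call an index $j<n$ \emph{tight} if $R(t_j)=u_j$ and, in case $j=0$, also $\Lambda_0(0)+\Lambda_0'(0)\ge0$. Let $\ell(y)=\ell_i$ on $[t_i,t_{i+1})$.

\begin{theorem}\label{thm:two}
Let $\gamma=\infty$. If $v^*=T_i(u_n)$ for some $i\ge n$, then $\delta_{t_i}$ is optimal. Otherwise there is a tight index $j$. For any such $j$, put
\[
W=\int_{t_j}^1\frac{c_jZ(y)}{y}\,\one\{y\notin A,\ \ell(y)<m^*\}\,dy .
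\]
If $W=0$, then $p_j$ is optimal. If $W>0$, then $T_i(m^*)=v^*$ for some $i\ge n$, and
\[
\frac{s\,p_j+W\,\delta_{t_i}}{s+W}
\]
is optimal, where $s$ is the right derivative of $T_i$ at $m^*$. In all cases the strategy has at most two atoms.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:T}. Suppose that $v^*<T(u_n)$. For $v$ slightly above $v^*$, the recursion at $(v,m(v))$ has $\mu_n=0<\mu_0$. The largest $j$ with $\mu_j>0$ satisfies $R(t_j)>u_j$. If $j=0$, then $\sigma_0>0$, since otherwise $R(0)=\bar\ell_0\le1$. In that case $\Lambda_0(0)+\Lambda_0'(0)\ge0$. Let $v\downarrow v^*$ along a sequence with $j$ fixed. Since $\mu_0=0$ in the limit, $j$ is tight.

Now let $j$ be tight, and take $q^*$ from Lemma~\ref{lem:build}. Here $\nu^*=0$. By \eqref{eq:M}, $M(t_j)=R(t_j)=u_j$. The mass added at $t_1$ is zero if $j=0$, and otherwise it affects neither the tail nor $\Phi$ on $[t_j,1)$. So \eqref{eq:slack} gives $\Phi_{q^*}=v^*$ on $A\cap(t_j,1)$, and also at $t_j$ if $j\ge1$. If $j=0$ and $\sigma_0=0$, then \eqref{eq:slack} and tightness give
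\[
0\le\Phi_{q^*}(0)-v^*=-\Lambda_0(0)-\Lambda_0'(0)\le0 .
\]
In every case $\int h_j\,dq^*=\int\Phi_{q^*}\,dp_j=v^*$.

Set aside the case $j=\sigma_0=0$ for a moment. By \eqref{eq:block}, each $q\in\cQ$ satisfies
\begin{equation}\label{eq:parts}
\int h_j\,dq=h_j(t_j+)\,M_q(t_j)-\int_{(t_j,1)\setminus A}\frac{c_jZ(y)}{y}\,M_q(y)\,dy .
\end{equation}
We have $M_q(t_j)\le u_j=M_{q^*}(t_j)$. Almost everywhere on $(t_j,1)\setminus A$, we have $M_{q^*}=\max(\ell,m^*)$ and $M_q\ge\max(\ell,M_q(1))$. Subtracting \eqref{eq:parts} for $q^*$ from \eqref{eq:parts} for $q$ gives
\begin{equation}\label{eq:down}
\int h_j\,dq\le v^*-W\,(M_q(1)-m^*).
\end{equation}

In the case $j=\sigma_0=0$, tightness gives $\max(\ell_0,m^*)=1$. This forces $\ell_0=1$: if $m^*=1$, then $v^*<T(u_n)$ and the minimality of $m^*$ give $\ell_n=1$. So $W$ is finite, and no $q\in\cQ$ has mass in $(0,t_1)$. Then \eqref{eq:parts} holds with first term $h_0(t_1)$ and with the integral starting at $t_1$, and \eqref{eq:down} follows as before.

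If $W=0$, we are done. If $W>0$, then $m^*>\ell_n$, and minimality gives $T_i(m^*)=v^*$ for some $i$. By \eqref{eq:T} and concavity,
\[
\Phi_q(t_i)\le v^*+s\,(M_q(1)-m^*).
\]
Combining this with \eqref{eq:down} in the stated proportions cancels $M_q(1)$ and leaves $v^*$.
\end{proof}

\subsection{A Single Threshold at the Purchase Price}

We return to the prediction $\Pr[y\le1]=\alpha$ of [1], and write $V_\gamma(\alpha)$ for its value. Let
\[
\alpha_c=\frac{e-2}{e-1}=2-\rho,
\]
so that $z(\alpha_c)=1$ in \eqref{eq:K}.

\begin{corollary}\label{cor:one}
If $\alpha\le\alpha_c$, then $E_z$ with $z=\max\{z(\alpha),\ln(1+1/\kappa)\}$ is optimal, and
\[
V_\gamma(\alpha)=\frac{e^z(\alpha+(1-\alpha)z)}{e^z-1}.
\]
(If $z=0$, the skier buys at once and the value is $1$.) If $\alpha\ge\alpha_c$, then $\theta\delta_1+(1-\theta)E_1$ with $\theta=\min\{1,\frac{\gamma-\rho}{2-\rho}\}$ is optimal, and
\[
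V_\gamma(\alpha)=\rho-\theta(\alpha-\alpha_c).
\]
If the skier knows only that $\alpha\in[\alpha^-,\alpha^+]$, the value is $V_\gamma(\tilde\alpha)$, where $\tilde\alpha$ is the point of this interval nearest to $\alpha_c$.
\end{corollary}

\begin{proof}
The strategy $\delta_1$ has ratio $1$ for $y\le1$ and ratio $2$ for $y>1$. Together with \eqref{eq:Ez}, this shows that the stated strategies are $\gamma$-robust and achieve the stated values.

For the lower bounds, put $\beta=1-\alpha$ and apply Theorem~\ref{thm:value} with $n=k=1$ and $\ell_0=u_1=m=\beta$. The recursion gives
\[
\mu_0=\begin{cases}\max\{0,\ \beta(e^z-z)-1\}& \text{if } v=\beta z,\ 0\le z\le1,\\ \max\{v-\beta,\ (e-1)v-1\}&\text{if } v\ge\beta.\end{cases}
\]
For $\alpha\le\alpha_c$, take $v=\beta z$ with the stated $z$. Then $\mu_0=\beta(e^z-z)-1$, and either $\mu_0=0$ or $\kappa=1/(e^z-1)$. In both cases
\[
1+v-\kappa\mu_0=1+\beta z-\frac{\beta(e^z-z)-1}{e^z-1}=\frac{e^z(\alpha+\beta z)}{e^z-1}.
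\]
For $\alpha\ge\alpha_c$ and $\gamma\ge2$, take $v=\beta$. Then $\mu_0=0$, and the bound is $2-\alpha$. For $\alpha\ge\alpha_c$ and $\gamma<2$, take $v=\alpha/(e-2)\ge\beta$. Then $\mu_0=v-\beta$, and the bound is $1+\alpha\frac{1-\kappa}{e-2}+\beta\kappa$. This is the value of the stated mixture, which has $h=\frac{1-\kappa}{e-2}$ on $(0,1]$ and $h=\kappa$ beyond.

For an interval of values of $\alpha$, the lower bound is immediate. The guarantee of a fixed $E_z$ is nondecreasing in the true $\alpha$, that of a fixed mixture is nonincreasing, and that of $E_1$ is constant. This gives the upper bound when $\tilde\alpha<\alpha_c$, $\tilde\alpha>\alpha_c$ and $\tilde\alpha=\alpha_c$ respectively.
\end{proof}

In particular,
\begin{equation}\label{eq:V}
V_\infty(\alpha)=1+(1-\alpha)\min\{z(\alpha),1\}.
\end{equation}
So the ratio $K(\alpha)$ of [1] is optimal for $\alpha\le\alpha_c$. For $\alpha_c<\alpha<1$, its excess over $1$ is too large by the factor $z(\alpha)$, which grows like $\ln\frac1{1-\alpha}$ as $\alpha\to1$. The derivation in [1] considers only truncated exponential densities, and in this range they extend past the purchase price. The gap is not caused by our allowing atoms, since the uniform density on $[1,1+\epsilon]$ comes within $\epsilon$ of $2-\alpha$. The guarantee $2-\alpha$ for $\delta_1$ appears in [5], and \eqref{eq:V} shows that randomization cannot improve on it in this range.

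\subsection{Sensitivity of the Optimal Ratio to ML Errors}

Error bars are not always available, whereas the mean squared error of a predictor is easy to estimate. Let a prediction $f\in[0,1]$ and the season length $y$ have any joint distribution with
\[
\mathbb E\,(f-\one_{y\le1})^2\le\eta .
\]
The skier knows $\eta$ and sees $f$. We assume nothing about calibration and impose no robustness requirement. A square-root dependence on the error is familiar from [16, 5], and we now find the exact dependence.

\begin{theorem}\label{thm:brier}
Let $0<\eta\le\alpha_c(1-\alpha_c)$ and $\alpha_\eta=\frac12(1-\sqrt{1-4\eta})$. The optimal worst-case expected competitive ratio is exactly
\[
1+(1-\alpha_\eta)\,z(\alpha_\eta).
\]
This is at most $1+\sqrt{2\eta}$, and it equals $1+(1-o(1))\sqrt{2\eta}$ as $\eta\to0$. For larger $\eta$, the optimal ratio is $\rho$. The lower bounds hold even for perfectly calibrated predictors.
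\end{theorem}

\begin{proof}
Write $V=V_\infty$. If $\Pr[y\le1]=\alpha$, the constant predictor $f=\alpha$ is calibrated and has error $\alpha(1-\alpha)$. Taking $\alpha=\alpha_\eta$, or $\alpha=\alpha_c$ for larger $\eta$, gives the lower bounds by \eqref{eq:V}. The strategy $E_1$ always achieves $\rho$. It remains to achieve $V(\alpha_\eta)$.

\emph{A tangent bound.} Parametrize $\alpha\in[0,\alpha_c]$ by $z=z(\alpha)\in[0,1]$, and put $s=e^z-1-z$. Then $\alpha=s/(1+s)$ and $V=1+z/(1+s)$. Differentiation gives
\[
\frac{dV}{d(\alpha(1-\alpha))}=\frac{e^z}{e^z-1}\cdot\frac{(1-z)(1+s)}{1-s}\ge0 .
\]
The first factor decreases with $z$. The second has logarithmic derivative $\frac{2(z+s)}{1-s^2}-\frac1{1-z}$. This is negative on $(0,1)$, because $s\le z^2$ gives
\[
1-s^2-2(z+s)(1-z)\ge1-z^4-2z(1-z^2)=(1-z^2)(1-z)^2>0 .
\]
So $V$ is a concave nondecreasing function of $\alpha(1-\alpha)$ on $[0,\alpha_c]$. Its tangent at $\alpha_\eta$ gives constants $c$ and $\lambda\ge0$ with $c+\lambda\eta=V(\alpha_\eta)$ and
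\begin{equation}\label{eq:tangent}
V(\alpha)\le c+\lambda\,\alpha(1-\alpha)
\end{equation}
on $[0,\alpha_c]$. Taking $\alpha=0$ shows $c\ge1$. On $[\alpha_c,1]$, the left side of \eqref{eq:tangent} is affine, the right side is concave, and the inequality holds at both ends. So it holds on all of $[0,1]$.

\emph{The algorithm.} Given $f$, let $r=c+\lambda(1-f)^2\ge1$.
\begin{itemize}
\item If $r\ge\rho$, play $E_z$ with $e^z/(e^z-1)=r$, and let $\alpha$ satisfy $z(\alpha)=z$.
\item If $r<\rho$, play the mixture of $\delta_1$ and $E_1$ whose ratio on $(0,1]$ is $r$, and let $\alpha=\alpha_c$.
\end{itemize}
In both cases the ratio is at most $r$ for $y\le1$. For $y>1$ it is a constant $r'$, and $\alpha r+(1-\alpha)r'=V(\alpha)$. By \eqref{eq:tangent},
\[
\alpha r+(1-\alpha)(c+\lambda f^2)=c+\lambda\big(\alpha(1-\alpha)+(f-\alpha)^2\big)\ge V(\alpha).
\]
Since $\alpha<1$, it follows that $r'\le c+\lambda f^2$. Thus, for every $f$ and $y$, the ratio is at most $c+\lambda(f-\one_{y\le1})^2$. Taking expectations gives the bound $c+\lambda\eta=V(\alpha_\eta)$.

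Finally, at $\alpha_\eta$ we have $(V-1)^2/(2\eta)=z^2/(2s)$. This is at most $1$ and tends to $1$ as $\eta\to0$.
\end{proof}

The algorithm of [5] is given the calibration error $\varepsilon$ instead of $\eta$. With that input, the skier can apply Corollary~\ref{cor:one} to the interval $[f-\varepsilon,f+\varepsilon]\cap[0,1]$. This is optimal for each value of $f$, so its guarantee is never worse than theirs. When $\varepsilon=0$, the mean squared error equals $\mathbb E f(1-f)$. By \eqref{eq:tangent}, this skier then attains the bound of Theorem~\ref{thm:brier} without knowing $\eta$.

\section{Numerical Examples}

Table~\ref{tab} evaluates the formulas on a few predictions. No simulation is involved. The algorithms of [1] and [5] use only the probability $\Pr[y\le1]$.

\begin{table}[h]
\centering
\caption{Worst-case expected competitive ratios, with $B=1$}\label{tab}
\begin{tabular}{lcccc}
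\toprule
Prediction & $\gamma$ & [1] & [5] & Optimal\\
\midrule
$\Pr[y\le1]=0.15$ & $\infty$ & 1.460 & 1.714 & 1.460\\
$\Pr[y\le1]=0.60$ & $\infty$ & 1.539 & 1.400 & 1.400\\
$\Pr[y\le0.5]=0.35,\ \Pr[y\le1]=0.40$ & $\infty$ & 1.582 & 1.600 & 1.382\\
$\Pr[y\le0.5]=0.35,\ \Pr[y\le1]=0.40$ & $2$ & 1.582 & 1.600 & 1.395\\
$\Pr[y\le1.2]=0.80$ & $\infty$ & -- & -- & 1.381\\
\bottomrule
\end{tabular}
\end{table}

In the third row, the threshold at $1$ is almost worthless on its own. With the second threshold, the index $j=1$ is tight and $v^*=0.6\sigma_1$, where $\sigma_1\approx0.637$ solves $0.9e^{\sigma-1/2}-0.6\sigma=0.65$. The skier buys at time $0.5$ with probability about $0.694$, and otherwise uses a density proportional to $e^x$ on $(0.5,\sigma_1)$. In the fourth row, $2$-robustness lowers the atom to $\frac12$ and moves the cutoff to $\frac12+\ln\frac43$.

The last row shows the mixed case of Theorem~\ref{thm:two}. The skier buys at time $1.2$ with probability about $0.894$, and otherwise plays $E_z$, where $z\approx0.420$ solves $6z=1+e^z$.

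\section{Conclusions}

We have determined the optimal expected competitive ratio for Ski Rental under any finite collection of soft threshold predictions, with error bars and a robustness requirement. One backward recursion gives the value of the game, the hardest distribution, and the times at which the skier should be willing to buy. For one threshold at the purchase price it yields closed forms, and from these the exact value of a predictor with a given mean squared error.

The reduction to two variables uses the fact that the prediction bounds the distribution function pointwise. Constraints on several nested intervals, as in [7], are not of this form in general, and we leave open whether they admit a similar reduction.

\section*{References}
\small

\noindent[1] Rohan Kodialam (2019) Optimal algorithms for ski rental with soft machine-learned predictions. arXiv:1903.00092.

\noindent[2] Anna R. Karlin, Mark S. Manasse, Lyle A. McGeoch and Susan Owicki (1994) Competitive randomized algorithms for nonuniform problems. {\it Algorithmica} 11(6), pp.\ 542--571.

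\noindent[3] Manish Purohit, Zoya Svitkina and Ravi Kumar (2018) Improving online algorithms via ML predictions. In {\it NeurIPS}.

\noindent[4] Alexander Wei and Fred Zhang (2020) Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In {\it NeurIPS}. arXiv:2010.11443.

\noindent[5] Judy Hanwen Shen, Ellen Vitercik and Anders Wikum (2025) Algorithms with calibrated machine learning predictions. In {\it ICML}. arXiv:2502.02861.

\noindent[6] Bo Sun, Jerry Huang, Nicolas Christianson, Mohammad Hajiesmaili, Adam Wierman and Raouf Boutaba (2024) Online algorithms with uncertainty-quantified predictions. In {\it ICML}. arXiv:2310.11558.

\noindent[7] Toru Yoshinaga and Yasushi Kawase (2026) Analyzing the effect of prediction accuracy on the distributionally-robust competitive ratio. arXiv:2601.06813.

\noindent[8] Jihwan Kim and Chenglin Fan (2026) Robust and consistent ski rental with distributional advice. arXiv:2603.29233.

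\noindent[9] Sizhe Li, Nicolas Christianson and Tongxin Li (2025) Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887.

\noindent[10] Omar Besbes, Will Ma and Omar Mouchtaki (2022) Beyond IID: data-driven decision-making in heterogeneous environments. arXiv:2206.09642.

\noindent[11] Qiming Cui and Michael Dinitz (2026) Ski rental with distributional predictions of unknown quality. In {\it ICML}. arXiv:2602.21104.

\noindent[12] Aleksander M\k{a}dry and Debmalya Panigrahi (2011) The semi-stochastic ski-rental problem. In {\it FSTTCS}.

\noindent[13] Ali Khanafer, Murali Kodialam and Krishna P. N. Puttaswamy (2013) The constrained ski-rental problem and its application to online cloud cost optimization. In {\it IEEE INFOCOM}.

\noindent[14] Elias Koutsoupias and Christos Papadimitriou (1994) Beyond competitive analysis. In {\it FOCS}, pp.\ 394--400.

\noindent[15] Ky Fan (1953) Minimax theorems. {\it Proceedings of the National Academy of Sciences} 39(1), pp.\ 42--47.

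\noindent[16] Keerti Anand, Rong Ge and Debmalya Panigrahi (2020) Customizing ML predictions for online algorithms. In {\it ICML}. arXiv:2205.08715.

\end{document}
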